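# CONDENSE: A Bicriteria Algorithm for Summarizing Frequent Itemsets in Time Polynomial in the Optimal Summary Size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random sampling makes the cost of frequent itemset mining independent of the number of transactions. The sample must still be mined, however, and it may have exponentially many frequent itemsets even when a short list describes them all to the required accuracy. We show that this second cost can be bounded in terms of the shortest slightly more accurate list.

A $(\theta,\varepsilon)$-cover is a list of itemsets in which every itemset of frequency at least $\theta$ has a superset whose frequency is lower by at most $\varepsilon$. Suppose that a dataset on $n$ items has a $(\theta-\varepsilon,\varepsilon^*)$-cover with $K$ members, where $\varepsilon^*=c\varepsilon/(\Lambda\ln^4(\Lambda/\varepsilon))$, $\Lambda=\ln(\ln(nK/\delta)/\varepsilon)$, and $c$ is a small absolute constant. Given access to random transactions, and without knowing $K$, our algorithm finds with probability at least $1-\delta$ a $(\theta,\varepsilon)$-cover with $O(K^{1+o(1)})$ members, in time polynomial in $n$, $K$, $1/\varepsilon$ and $\ln(1/\delta)$.

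For fixed $\varepsilon$ and $\delta$, the loss of accuracy is of order $\ln\ln(nK)\cdot(\ln\ln\ln(nK))^4$. We prove that, under the randomized Exponential Time Hypothesis, polynomial time requires a loss of order $\ln\ln(nK)$, already for finding a $(1/2,1/4)$-cover.

**Categories and Subject Descriptors:** H.2.8 [Database Management]: Database Applications, *data mining*; F.2.2 [Analysis of Algorithms]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** Frequent Itemsets, Condensed Representations, Sampling, Output-Sensitive Algorithms

## 1. INTRODUCTION

Riondato, DeBrabant, Fonseca and Upfal [18] divide the work of a frequent itemset miner into a *scanning* cost, which grows with the number of transactions, and a *mining* cost, which grows with the complexity of the patterns. Their algorithm PARMA attacks the first. The user tolerates an error $\varepsilon$, and in exchange only small random samples are mined. The second cost remains: each sample is mined exactly, and all its frequent itemsets are passed to an aggregation stage whose size, as the authors note, the algorithm cannot control.

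We ask whether the same tolerance can also pay for the mining cost. There is much to gain. Take a dataset in which almost every transaction contains all $n$ items, and add, for each item, one transaction that lacks only that item. All $2^n$ itemsets are frequent and closed, so even a miner of closed itemsets takes exponential time. Yet one itemset, with its frequency, determines all frequencies up to a tiny error.

The natural measure of mining complexity at accuracy $\varepsilon$ is therefore the size of the smallest *cover*: a list in which every frequent itemset has a superset of nearly the same frequency. Such lists have been studied for over twenty years [17, 23, 24]. The algorithms that guarantee a near-minimum list first generate the frequent or closed itemsets, which is the work one hoped to avoid. To our knowledge, no earlier algorithm runs in time polynomial in the size of the smallest cover, even with a polylogarithmic loss of accuracy.

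Our contributions are the following.

1. We give CONDENSE, a randomized algorithm that finds a $(\theta,\varepsilon)$-cover in time polynomial in $n$, $1/\varepsilon$ and the size $K$ of the smallest $(\theta-\varepsilon,\varepsilon^*)$-cover. The accuracy $\varepsilon^*$ is finer than $\varepsilon$ by a factor polylogarithmic in $1/\varepsilon$ and $\ln(nK/\delta)$. The output has $O(K^{1+o(1)})$ members and encodes an $\varepsilon$-approximation in the sense of PARMA (Theorem 1, Corollary 1).
2. We deduce that if an $\varepsilon^*$ fraction of the transactions is arbitrary, a cover can be mined in time polynomial in the number of closed itemsets of the other transactions (Corollary 2).
3. We show that, under the randomized Exponential Time Hypothesis, a loss $\varepsilon/\varepsilon^*=\Omega(\ln\ln(nK))$ is necessary for polynomial time at constant accuracy (Theorem 2). In that regime CONDENSE has the optimal loss up to a factor $O((\ln\ln\ln(nK))^4)$.

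The results are theoretical. We have not optimized the constants or the degree of the polynomial, and we report no experiments.

## 2. PREVIOUS WORK

Sampling for frequent itemsets was developed by Toivonen [21]. Riondato and Upfal [19] bounded the sample size independently of the size of the dataset, and PARMA [18] builds on their bound. Liberty et al. [13] showed that a sample is an essentially space-optimal sketch for frequency queries. A sample answers queries, but it does not say which patterns are present. That is the task considered here.

Closed itemsets [16] represent all frequencies exactly and can be listed in output-polynomial time [22]. They are covers with $\varepsilon=0$ and, as the example above shows, a little noise can make them exponentially numerous. Maximal frequent itemsets do not determine frequencies, and cannot be listed in output-polynomial time unless P = NP [7].

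Approximate representations include free sets [8] and the condensed bases of Pei et al. [17]. The closest work is by Xin et al. [23], who study covers with relative error and prove that finding a minimum one is NP-hard. Their method RPglobal comes within a logarithmic factor of the minimum, at the same accuracy, by running greedy set cover on the mined patterns. Their faster method RPlocal gives up this guarantee. Liu et al. [14] speed up the set cover approach, and Afrati et al. [1] study the approximation of a collection that has already been mined. Our additive definition is the $\Delta$-covered set of Yamamoto et al. [24], whose streaming algorithm carries no guarantee relative to the smallest cover. Strongly closed itemsets [6] can be listed efficiently but do not in general form a cover.

We use several known ideas. Describing a set by a short fingerprint that determines a container comes from [12, 2, 20]. Our cost function is the Lagrangian of rate-distortion theory [4], and we bound it by a direct-sum argument of the kind used in information complexity [3]. Lemma 2 is an Occam argument [5]. Subsampling at geometrically spaced rates, and a logarithmic gap that arises from it, appear in the study of unique coverage [9]. Our reduction combines this layering with Label Cover, in the tradition of [10].

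## 3. DEFINITIONS

A *dataset* $\mathcal D$ is a multiset of *transactions*, each a subset of a set $\mathcal I$ of $n\ge2$ items. Copies of a transaction are treated as distinct. The *frequency* $f_{\mathcal D}(A)$ of an itemset $A\subseteq\mathcal I$ is the fraction of transactions that contain it, and $A$ is *$\theta$-frequent* if $f_{\mathcal D}(A)\ge\theta$.

*Definition 1.* A list $\mathcal C$ of itemsets is a *$(\theta,\varepsilon)$-cover* of $\mathcal D$ if every $\theta$-frequent $A$ has a superset $B\in\mathcal C$ with $f_{\mathcal D}(B)\ge f_{\mathcal D}(A)-\varepsilon$. We call $B$ a *representative* of $A$.

A cover remains a cover if $\theta$ or $\varepsilon$ is increased.

When the dataset is understood, $\mu$ is the uniform measure on its transactions and $Z(A)$ is the set of transactions that do *not* contain $A$. Thus
$$f(A)=1-\mu(Z(A)),\qquad Z(A\cup B)=Z(A)\cup Z(B).$$
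For sets $X,Y$ of transactions and a function $g$ on transactions, write
$$\mu_Y(X)=\mu(X\setminus Y),\qquad \|g\|_Y=\sum_{x\notin Y}|g(x)|\,\mu(\{x\}).$$
Let $\mathcal I_Y=\{a:Z(\{a\})\subseteq Y\}$. This is the largest itemset $A$ with $Z(A)\subseteq Y$. Symmetric difference is written $\triangle$, and $y_+=\max(y,0)$.

*Definition 2.* For a finite sequence $G$ of itemsets, the *load* $g_G(x)$ is the number of terms $A$ with $x\in Z(A)$, and $Z(G)$ is the union of the sets $Z(A)$. A set of items is regarded as a sequence of singletons.

The lower bound uses two external ingredients. The *randomized Exponential Time Hypothesis* (ETH) states that no bounded-error algorithm decides 3SAT formulas of size $N$ in time $2^{o(N)}$ [11]. A *Label Cover* instance consists of a bipartite graph $(U,V,E)$, alphabets $\Sigma_U,\Sigma_V$, and a map $p_e:\Sigma_U\to\Sigma_V$ for each edge $e$. A labeling satisfies $e=(u,v)$ if $p_e$ sends the label of $u$ to the label of $v$.

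**LEMMA 1** (Moshkovitz and Raz [15]). *For every $\zeta>0$, which may depend on $N$, a 3SAT formula of size $N$ reduces to a Label Cover instance with $N^{1+o(1)}\zeta^{-O(1)}$ vertices and edges and alphabets of size at most $\exp(\zeta^{-O(1)})$, in time polynomial in these quantities. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a fraction $\zeta$ of them.*

## 4. ALGORITHM

### 4.1 Design

**Approach.** The obvious plan is to add one item at a time and merge itemsets that are close. Every merge loses accuracy, so the error grows with the length of the itemsets. CONDENSE instead builds each itemset in $O(\ln m)$ rounds, where $m$ is the sample size. In each round it adds a set of items whose sets $Z(\{a\})$ overlap little outside the transactions already excluded.

Exponentially many such sets may exist, but we show that a small cover forces them all to have short approximate descriptions. The reason is that a union of many independently chosen itemsets is again an itemset, so a single representative carries information about all of them. The descriptions can be found by convex programming, without knowing the cover. They have two-sided error, and a second procedure turns them into true supersets.

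**Parameters.** The input satisfies $0<\varepsilon\le\theta\le1$, $\varepsilon\le1/2$ and $0<\delta\le 1/2$. The algorithm tries $\lambda=1,2,\dots$ as a guess for $\ln K$. For each $\lambda$ it sets
$$\delta_\lambda=\frac{\delta}{8\lambda^2},\qquad \Lambda_\lambda=\ln\frac{\ln(ne^\lambda/\delta)}{\varepsilon},\qquad \eta=\frac{c_1\varepsilon}{\Lambda_\lambda\ln^4(\Lambda_\lambda/\varepsilon)},\qquad m=\Big\lceil \frac{C_1\lambda}{\eta^{3}}\ln\frac n{\delta_\lambda}\Big\rceil,$$
$$\nu=\lceil\log_2m\rceil,\qquad \rho=\lceil3\log_2(1/\eta)\rceil,\qquad \Delta=C_0\nu\rho^4\eta,\qquad \theta_0=\theta-\varepsilon+\eta .$$
Here $C_0$ and $C_1$ are large absolute constants. No constant hidden in Lemmas 3–9 depends on $C_0$, and $c_1$ is chosen last. Since $\nu=O(\Lambda_\lambda+\ln(1/c_1))$ and $\rho=O(\ln(\Lambda_\lambda/\varepsilon)+\ln(1/c_1))$, a small enough $c_1$ gives
$$\Delta\le\varepsilon/10,\qquad\text{and hence}\qquad C_0\nu\rho^4\le1/\eta\le m. \tag{1}$$

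**The promise.** For each $\lambda$ the algorithm draws a sample $\mathcal S$ of $m$ independent uniform transactions. Unless stated otherwise, $f$, $\mu$ and $Z$ refer to $\mathcal S$. The *promise* is the statement that $\mathcal S$ has a $(\theta_0,\eta)$-cover with at most $e^\lambda$ members. A procedure may *abort*, in which case the algorithm moves to the next $\lambda$.

The *room* of $Y\subseteq\mathcal S$ is $R(Y)=1-\theta_0-\mu(Y)$. If $\mu_Y(Z(A))\le R(Y)$, then $A$ is $\theta_0$-frequent.

### 4.2 Description

We describe five procedures and then the main loop.

**NET$(\mathcal A)$.** From the $\theta_0$-frequent members of the list $\mathcal A$, greedily choose a maximal subfamily in which $\mu(Z(A)\triangle Z(A'))>2\eta$ for all distinct $A,A'$. Abort if it has more than $e^\lambda$ members. Otherwise return it.

**ENCLOSE$(Y,\mathcal E,\beta,r,\xi)$.** Here $\mathcal E$ is a family of itemsets with $\mu_Y(Z(A))\le\beta$ for all $A\in\mathcal E$, $r$ is a positive integer with $r\beta\le R(Y)$, and $0<\xi\le1$. A tuple of transactions is *feasible* if all its entries lie in $Z(A)\setminus Y$ for a single $A\in\mathcal E$. The procedure accesses $\mathcal E$ only through feasibility tests. Put
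$$k=\lfloor\lambda/r\rfloor,\qquad h=k+1,\qquad \gamma=r\beta+\eta,\qquad u=6\gamma .$$
If $u\ge1/2$, return the single set $\mathcal S$. Otherwise:

1. For each $j=0,\dots,h$, draw $\lceil C_1hm\,u^{-j}\rceil$ uniform $j$-tuples. A tuple $F$ of length $h-j$ is *heavy* if at least a fraction $\frac34u^j$ of these complete it to a feasible tuple, and *light* otherwise. This is evaluated only on demand.
2. Abort if the empty tuple is heavy.
3. Draw $\lceil3m\xi^{-k}\rceil$ uniform $k$-tuples. For each light prefix $F$ of each of them, including the empty prefix, return $Y\cup H(F)$, where $H(F)=\{x:(F,x)\text{ is heavy}\}$.

**ABSORB$(Y,\mathcal A,\beta)$.** Here $\mathcal A$ is a list, $\beta\ge\eta$ and $50\rho\beta\le R(Y)$. Let $\mathcal E(Y,\beta)$ consist of the unions of those sequences $G$ from $\mathcal A$ that satisfy $\|g_G\|_Y\le\beta$. Call ENCLOSE$(Y,\mathcal E(Y,\beta),\beta,\rho,\eta^3)$. For each resulting set $Y_1$, call ENCLOSE$(Y_1,\mathcal E(Y_1,2\eta^2),2\eta^2,\nu,1/m)$ and return its output.

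**BUNDLE$(Y,\mathcal A,L)$.** Here $R=R(Y)\ge\eta$ and $L$ is a positive integer. Put
$$\mathcal A_0=\{A\in\mathcal A:\mu_Y(Z(A))\le R/2\},\qquad b=\lceil\log_2(L/\eta)\rceil,\qquad \sigma=\frac{\eta}{\lambda b}.$$
If $\mathcal A_0$ is empty, return $\mathcal A$. Let $d(A,A')=\mu_Y(Z(A)\triangle Z(A'))$. For a distribution $q$ on $\mathcal A_0$, define the *cost* of $A\in\mathcal A_0$ as
$$c_q(A)=-\ln\sum_{A'\in\mathcal A_0}q(A')\,e^{-d(A,A')/\sigma}\ \ge0 .$$
For weights $\pi\ge0$ on $\mathcal A_0$, write $|\pi|=\sum_A\pi(A)$ and $g_\pi=\sum_A\pi(A)\mathbf 1_{Z(A)}$. Let $\Pi$ be the polytope of weights with
$$|\pi|\le L,\qquad\|g_\pi\|_Y\le R,\qquad\|(g_\pi-1)_+\|_Y\le\eta,$$
and let $\Phi(q)=\max_{\pi\in\Pi}\sum_A\pi(A)c_q(A)$.

Find $q$ with $\Phi(q)\le\min\Phi+2$, and abort if $\Phi(q)>2000\lambda b$. For each $j\le L$, draw $\lceil2e^{2\lambda}(L\ln(|\mathcal A|+1)+m)\rceil$ tuples from $q^j$. Return $\mathcal A$ together with the union of each tuple.

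**EXTEND$(Y)$.** Here $R(Y)\ge\Delta/2$. Let $\mathcal J$ be the list of singletons, and compute
$$\mathcal A_1=\text{BUNDLE}(Y,\mathcal J,m),\qquad\mathcal A_2=\text{BUNDLE}(Y,\mathcal A_1,\lfloor1/\eta\rfloor).$$
Let $t=C_2\rho^2$, for an absolute integer constant $C_2$ fixed in Lemma 8. Starting from $\mathcal N_0=\{\emptyset\}$, compute for $i=1,\dots,t$
$$\mathcal N_i=\text{NET}\big(\{N\cup A:N\in\mathcal N_{i-1},\ A\in\mathcal A_2\cup\{\emptyset\}\}\big).$$
For each $N\in\mathcal N_t$ such that $Y_1=Y\cup Z(N)$ has room at least $\Delta/4$, return the output of ABSORB$(Y_1,\mathcal J,4C_2\rho^3\eta)$.

**Stage 1: Growth.** Let $s=\nu+2$ and $\mathcal Y_0=\{\emptyset\}$. For $i=1,\dots,s$:

1. Apply EXTEND to every $Y\in\mathcal Y_{i-1}$ with $R(Y)\ge\Delta/2$. Let $\mathcal B_i$ be the list of itemsets $\mathcal I_{Y'}$ for the resulting sets $Y'$.
2. For each $N\in\text{NET}(\mathcal B_i)$ with $R(Z(N))\ge\Delta/4$, call ABSORB$(Z(N),\mathcal B_i,2\eta)$. Let $\mathcal Y_i$ collect the results.

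**Stage 2: Compression.** For each $N\in\text{NET}(\mathcal B_s)$ with $R(Z(N))\ge\Delta/4$, let $\mathcal E_N=\{B\in\mathcal B_s:\mu_{Z(N)}(Z(B))\le2\eta\}$ and call ENCLOSE$(Z(N),\mathcal E_N,2\eta,\nu\rho,1/m)$. Let $\mathcal C$ consist of the $\theta_0$-frequent itemsets $\mathcal I_{Y'}$, for the resulting sets $Y'$.

**Stage 3: Validation.** Using $O(\varepsilon^{-2}\ln((|\mathcal C|+1)/\delta_\lambda))$ fresh transactions, compute estimates $\hat f(B)$ for $B\in\mathcal C$ that are all within $\varepsilon/40$ of $f_{\mathcal D}(B)$ with probability at least $1-\delta_\lambda$. If $|\hat f(B)-f_{\mathcal S}(B)|\le\varepsilon/20$ for all $B\in\mathcal C$, output $\mathcal C$ with these estimates and stop. Otherwise go to the next $\lambda$.

### 4.3 Analysis

**THEOREM 1.** *There is an absolute constant $c>0$ with the following property. Let $0<\varepsilon\le\theta\le1$, $\varepsilon\le1/2$ and $0<\delta\le1/2$. Let $K\ge2$ be any number such that $\mathcal D$ has a $(\theta-\varepsilon,\varepsilon^*)$-cover with at most $K$ members, where*
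$$\varepsilon^*=\frac{c\,\varepsilon}{\Lambda\ln^4(\Lambda/\varepsilon)},\qquad\Lambda=\ln\frac{\ln(nK/\delta)}{\varepsilon}.$$
*CONDENSE is given $\theta,\varepsilon,\delta$ and access to uniformly random transactions, but not $K$. With probability at least $1-\delta$:*

1. *it stops after $\mathrm{poly}(n,K,1/\varepsilon,\ln(1/\delta))$ steps, having read $\mathrm{poly}(\ln(nK/\delta)/\varepsilon)$ transactions;*
2. *it outputs a $(\theta-\varepsilon/2,\varepsilon/2)$-cover of $\mathcal D$, with the frequency of each member estimated within $\varepsilon/40$;*
3. *this cover has $O(K^{1+o(1)})$ members, where $o(1)\to0$ as $K\to\infty$, uniformly in the other parameters.*

The value $K=2^n$ always qualifies, so the algorithm is correct on every dataset.

**From the dataset to the sample and back.** The first lemma will be used in both directions.

**LEMMA 2.** *Let $f,f'$ be the frequency functions of two datasets on $\mathcal I$, and let $\mathcal C$ be a nonempty $(\vartheta,\alpha)$-cover of the first, with $\alpha>0$. Suppose that $|f-f'|\le\alpha$ on $\mathcal C$ and on all itemsets with at most $k=\lfloor\ln|\mathcal C|/\alpha\rfloor+1$ items. Then $\mathcal C$ is a $(\vartheta+3\alpha,5\alpha)$-cover of the second. Moreover, $|f(A)-f'(A)|\le3\alpha$ whenever $f'(A)\ge\vartheta+3\alpha$.*

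PROOF. Let $\mu$ and $Z$ refer to the first dataset, and fix $A$ with $f'(A)\ge\vartheta+3\alpha$. A set of measure greater than $\alpha$ is missed by $k$ random transactions with probability less than $1/|\mathcal C|$. So some $k$ transactions meet every set $Z(A)\setminus Z(B)$, $B\in\mathcal C$, of measure greater than $\alpha$.

For each of these transactions that lies in $Z(A)$, choose an item of $A$ that it lacks. These items form a set $A_0\subseteq A$ with $f(A_0)\ge f'(A_0)-\alpha\ge f'(A)-\alpha\ge\vartheta$. Let $B_0$ be its representative. None of the $k$ transactions lies in $Z(A)\setminus Z(B_0)$, so this set has measure at most $\alpha$. Therefore
$$f(A)\ge f(B_0)-\alpha\ge f(A_0)-2\alpha\ge f'(A)-3\alpha\ge\vartheta .$$
Thus $A$ has a representative $B$ in the first dataset, and
$$f'(A)\ge f'(B)\ge f(B)-\alpha\ge f(A)-2\alpha\ge f'(A)-5\alpha .$$
The two displays give both claims. □

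**Thin chains.** Call a set $G$ of at most $m$ items *thin over $Y$* if $\|(g_G-\rho)_+\|_Y\le\eta^2$. It is then thin over every $Y'\supseteq Y$, and
$$\|g_G\|_{Y'}\le\rho\,\mu_{Y'}(Z(G))+\eta^2. \tag{2}$$

**LEMMA 3.** *For every itemset $A$ there are sets $\emptyset=G_0\subseteq G_1\subseteq\dots\subseteq G_s\subseteq A$ such that $Z(G_s)=Z(A)$ and each $G_i$, $i\ge1$, is thin over $Z(G_{i-1})$.*

PROOF. Choose $G_s\subseteq A$ with at most $m$ items and $Z(G_s)=Z(A)$. Form $G_{i-1}$ by keeping each item of $G_i$ independently with probability $1/2$. Then $\Pr(G_0\ne\emptyset)\le m2^{-s}\le1/4$.

Given $G_i$, a transaction of load $j$ stays outside $Z(G_{i-1})$ with probability $2^{-j}$. Also $(j-\rho)_+2^{-j}\le2^{-\rho-1}\le\eta^3/2$ for every integer $j\ge0$. Hence, by (1),
$$\mathbb E\sum_{i=1}^s\|(g_{G_i}-\rho)_+\|_{Z(G_{i-1})}\le s\eta^3/2\le\eta^2/2 .$$
By Markov's inequality, with probability at least $1/4$ the sum is at most $\eta^2$ and $G_0$ is empty. □

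**Conventions.** "Polynomial" now means polynomial in $n$, $m$, $e^\lambda$ and the length of any list passed to the procedure. Each of Lemmas 4, 5, 7, 8 and 9 asserts two things:

- if the procedure does not abort, its output has the stated properties, *whether or not the promise holds*;
- if the promise holds, the procedure does not abort.

These assertions are conditional on the success of the random draws. We show that the draws in each call of ENCLOSE or BUNDLE fail with probability at most $e^{-m}$.

NET is deterministic. Two itemsets with the same representative satisfy $\mu(Z(A)\triangle Z(A'))\le2\eta$, so NET does not abort under the promise. By maximality, every $\theta_0$-frequent member of its input is within $2\eta$ of a member of its output.

**Finding supersets.**

**LEMMA 4.** *ENCLOSE returns at most $2m^k$ distinct sets $Y'\supseteq Y$, each with $\mu_Y(Y')\le12(r\beta+\eta)$. For every $A\in\mathcal E$, one of them satisfies $\mu_{Y'}(Z(A))<\xi$; when $\xi=1/m$ this means $Z(A)\subseteq Y'$. The number of steps and feasibility tests is at most $(\xi\eta)^{-(k+1)}\mathrm{poly}(m,\lambda)$.*

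PROOF. The case $u\ge1/2$ is trivial. The time bound follows from $u\ge\eta$. The bound on the output holds because there are at most $2m^k$ tuples of length at most $k$.

For a tuple $F$ of length $h-j$, let $p(F)$ be the probability that appending $j$ uniform transactions gives a feasible tuple. By the Chernoff bound and a union bound over at most $2m^h$ tuples, except with probability $e^{-m}/2$ we have, for all $F$,
$$F\text{ heavy}\ \Rightarrow\ p(F)>u^j/2,\qquad F\text{ light}\ \Rightarrow\ p(F)<u^j. \tag{3}$$

*No abort under the promise.* Draw $r$ independent uniform $h$-tuples, and suppose all are feasible, with witnesses $A_1,\dots,A_r$. The union $A$ of the witnesses has $\mu_Y(Z(A))\le r\beta\le R(Y)$, so it has a representative $B$ in the promised cover. Then $\mu_Y(Z(B))\le\gamma$, and all $hr$ transactions lie in $Z(B)\setminus Y$. A union bound over $B$ gives $p(\emptyset)^r\le e^\lambda\gamma^{hr}$. Since $h>\lambda/r$,
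$$p(\emptyset)\le(e\gamma)^h\le u^h/2,$$
and the empty tuple is light.

*Size of the sets.* If $F$ is light and has length $h-j$ with $j\ge1$, then (3) gives
$$\mu(H(F))\,u^{j-1}/2\le\mathbb E_x\,p(F,x)=p(F)<u^j .$$
So $\mu(H(F))<2u=12\gamma$.

*Coverage.* Fix $A\in\mathcal E$. Call a tuple *good* if it is light and all its entries lie in $Z(A)\setminus Y$. The empty tuple is good. No $h$-tuple is good, since a feasible $h$-tuple is heavy.

Let $F$ be good. For every $x\in Z(A)\setminus(Y\cup H(F))$, the tuple $(F,x)$ is good. So either $Y'=Y\cup H(F)$ satisfies $\mu_{Y'}(Z(A))<\xi$, or a uniform next entry keeps the tuple good with probability at least $\xi$. At length $k$ the first alternative must hold.

Consequently a uniform $k$-tuple has a light prefix that works for $A$ with probability at least $\xi^k$. There are at most $2^m$ distinct sets $Z(A)$, so Step 3 serves all of them except with probability $2^me^{-3m}\le e^{-m}/2$. □

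**LEMMA 5.** *ABSORB runs in polynomial time and returns sets $Y'\supseteq Y$ with $\mu_Y(Y')\le50\rho\beta$. Their number is bounded by a polynomial that does not depend on $|\mathcal A|$. If a sequence $G$ from $\mathcal A$ satisfies $\|g_G\|_Y\le\beta$ and $\|(g_G-\rho)_+\|_Y\le\eta^2$, then one of them contains $Z(G)$.*

PROOF. We have $\|g_G\|_Y=\sum_{A\in G}\mu_Y(Z(A))$. Feasibility is therefore a weighted set cover problem on at most $\lambda+1$ elements, which dynamic programming over subsets solves in polynomial time.

The factor $(\xi\eta)^{-(k+1)}$ is at most $\eta^{-4(\lambda/\rho+1)}$ in the first call and at most $m^{2(\lambda/\nu+1)}$ in the others. Both are polynomial, and they also control the number of outputs.

The first call adds measure at most $24\rho\beta$. This leaves room for the later calls, because $2\nu\eta^2\le\eta$, and each of them adds at most $24\eta$.

Given $G$, the first call provides $Y_1$ with $\mu_{Y_1}(Z(G))<\eta^3$. Then $\|g_G\|_{Y_1}\le\rho\eta^3+\eta^2\le2\eta^2$. So the union of $G$ belongs to $\mathcal E(Y_1,2\eta^2)$, and the call on $Y_1$ returns a set containing $Z(G)$. □

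**Short descriptions.** The next lemma is the central step. It shows that a cover, which speaks only about whole itemsets, yields one code for their parts that works for all weights in $\Pi$.

**LEMMA 6.** *Under the promise, $\min_q\Phi(q)\le1670\lambda b$ in every call of BUNDLE.*

PROOF. The function $\sum_A\pi(A)c_q(A)$ is continuous, convex in $q$ and linear in $\pi$. By the minimax theorem it suffices to find a good $q$ for each nonzero $\pi\in\Pi$. We construct random members $X,X'$ of $\mathcal A_0$, with $X$ distributed as $\pi/|\pi|$, such that
$$|\pi|\,I(X;X')\le32\lambda b,\qquad|\pi|\,\mathbb E\,d(X,X')\le1638\eta, \tag{4}$$
where $I$ is mutual information in nats.

This is enough. Let $q$ be the law of $X'$, and let $P_A$ be its law given $X=A$. Jensen's inequality gives
$$c_q(A)\le\mathrm{KL}(P_A\|q)+\mathbb E_{A'\sim P_A}d(A,A')/\sigma .$$
Summing with weights $\pi$ and using (4) gives $32\lambda b+1638\eta/\sigma=1670\lambda b$.

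*The experiment.* Let $\ell=\lceil|\pi|/16\rceil$. Draw $X_1,\dots,X_\ell$ independently from $\pi/|\pi|$, and put $W=X_2\cup\dots\cup X_\ell$.

- If $X_1\cup W$ is $\theta_0$-frequent, let $B$ be its first representative in the promised cover, and put $J=Z(B)$ and $Q=J\setminus Z(X_1\cup W)$.
- Otherwise put $J=\mathcal S$ and $Q=\emptyset$.

Both $J$ and $Q$ are symmetric functions of the $X_i$. We always have $J\supseteq Z(X_1)$ and $\mu(Q)\le\eta$. Since the $X_i$ are independent and $J$ takes at most $e^\lambda+1$ values,
$$\ell\,I(X_1;J)\le I(X_1,\dots,X_\ell;J)\le2\lambda. \tag{5}$$

For every $x$,
$$\Pr(x\in Z(W))\le(\ell-1)g_\pi(x)/|\pi|\le g_\pi(x)/16 .$$
Thus $\mathbb E\,\mu_Y(Z(W))\le R/16$, and $\mu_Y(Z(W))>R/2$ with probability at most $1/8$. Members of $\mathcal A_0$ use at most half the room. Hence, for any value of $X_1$, the union $X_1\cup W$ is infrequent with probability at most $1/8$.

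*Blurred transactions.* For $A$ with $\pi(A)>0$, say that $A$ *blurs* $x$ if $\Pr(x\in Q\mid X_1=A)\ge1/4$. Let $\kappa(x)$ be the total weight of the members that blur $x$.

Fix $x$ with $\kappa(x)>0$. The number $T$ of indices $i$ for which $X_i$ blurs $x$ is binomial, with mean $a\ge\kappa(x)/16$. By symmetry $\mathbb E[T\,\mathbf 1_{x\in Q}]\ge a/4$, while $\mathbb E\,T^2\le a+a^2$. The Cauchy–Schwarz inequality yields
$$\Pr(x\in Q)\ge\frac{a}{16(1+a)}\ge\frac{\min(1,\kappa(x))}{272}.$$
Averaging over $x$ gives
$$\|\min(1,\kappa)\|_Y\le272\eta. \tag{6}$$

Let $P=\{x\notin Y:g_\pi(x)>2\text{ or }\kappa(x)>1\}$. Where $g_\pi>2$ we have $g_\pi\le2(g_\pi-1)$. With (6) this gives
$$\|g_\pi\mathbf 1_P\|_Y\le2\eta+2\cdot272\eta=546\eta. \tag{7}$$
If $x\notin Y\cup P\cup Z(A)$ and $A$ does not blur $x$, then $x\in J$ requires an infrequent union, or $x\in Z(W)$, or $x\in Q$. Hence
$$\Pr(x\in J\mid X_1=A)\le\tfrac18+\tfrac18+\tfrac14=\tfrac12. \tag{8}$$

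*The code.* Draw $X$ from $\pi/|\pi|$. Given $X$, draw $b$ independent copies $J_1,\dots,J_b$ of $J$ conditioned on $X_1=X$. Put
$$M=(J_1,\dots,J_b),\qquad\widehat Z=(J_1\cap\dots\cap J_b)\setminus(Y\cup P).$$
Conditional independence and (5) give $|\pi|\,I(X;M)\le|\pi|\cdot2\lambda b/\ell\le32\lambda b$.

A transaction $x$ in $\widehat Z\triangle(Z(X)\setminus Y)$ is of one of three kinds:

1. it lies in $P\cap Z(X)$;
2. it lies outside $Y\cup P$ and is blurred by $X$;
3. it satisfies the conditions of (8) for $A=X$ and lies in all the $J_i$.

By (7), (6) and (8), respectively,
$$|\pi|\,\mathbb E\,\mu\big(\widehat Z\triangle(Z(X)\setminus Y)\big)\le546\eta+272\eta+|\pi|2^{-b}\le819\eta .$$

Finally, draw $X'$ from the conditional law of $X$ given $M$, independently of $X$ given $M$. The pair $(X',M)$ has the same law as $(X,M)$. The triangle inequality gives the second bound in (4), and the data processing inequality gives the first. □

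For $w\ge1$, say that a sequence $G$ has *width $w$* over $Y$ if $\|g_G\|_Y\le wR(Y)$ and $\|(g_G-w)_+\|_Y\le w\eta$.

**LEMMA 7.** *For $L\le m$, BUNDLE runs in polynomial time and returns a list $\mathcal A'$ with the following property. For every sequence $G$ of at most $L$ members of $\mathcal A$ that has width $w$, there is a sequence $G'$ of $O(wb)$ members of $\mathcal A'$ that has width $O(w)$ and satisfies $\mu_Y(Z(G)\triangle Z(G'))=O(w\eta)$.*

PROOF. We first check that $q$ can be computed. Mixing any $q$ with the uniform distribution, at weight $1/(2L)$, raises each cost by at most $1/L$ and raises $\Phi$ by at most 1. We may thus require $q(A)\ge1/(2L|\mathcal A_0|)$ for all $A$. On this domain $\Phi$ is convex, and its subgradients are obtained by linear programming and have entries of absolute value at most $2L^2|\mathcal A_0|$. The projected subgradient method reaches additive error 1 in polynomial time. Polynomially many bits of precision suffice, since all bounds have slack. By Lemma 6 there is no abort under the promise.

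Next consider any tuple $(A_1,\dots,A_j)$ from $\mathcal A_0$ with $j\le L$ and total cost at most $2\lambda$. For $(A_1',\dots,A_j')$ drawn from $q^j$, let $D=\sum_id(A_i,A_i')$. By independence,
$$e^{-2\lambda}\le\mathbb E\,e^{-D/\sigma}\le\Pr(D\le3\lambda\sigma)+e^{-3\lambda}.$$
So $D\le3\eta/b$ with probability at least $e^{-2\lambda}/2$. There are at most $(|\mathcal A|+1)^L$ tuples. Except with probability $e^{-m}$, each one of total cost at most $2\lambda$ is *matched* in this way by a drawn tuple.

Now let $G$ have width $w$. At most $2w$ of its terms lie outside $\mathcal A_0$. The multiplicities of the other terms, divided by $w$, form a point of $\Pi$, so these terms have total cost at most $2000w\lambda b$. At most $2000wb$ of them cost more than $\lambda$.

Keep unchanged the terms outside $\mathcal A_0$ and those of cost more than $\lambda$. Split the rest greedily into at most $2000wb+1$ groups of cost at most $2\lambda$ each. Replace each group by the union of its matching tuple. This defines $G'$, which has $O(wb)$ terms.

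Let $\phi$ be the sum of $|\mathbf 1_{Z(A_i)}-\mathbf 1_{Z(A_i')}|$ over all replaced terms. Then
$$\|\phi\|_Y\le(2000wb+1)\cdot3\eta/b=O(w\eta).$$
Pointwise, $g_{G'}\le g_G+\phi$ and $\mathbf 1_{Z(G)\triangle Z(G')}\le\phi$. Since $\eta\le R$, both remaining claims follow. □

**One round, and all rounds.**

**LEMMA 8.** *EXTEND runs in polynomial time. If $G$ is thin over $Y$ and $\mu_Y(Z(G))\le R(Y)-\Delta/2$, then some returned set $Y'$ contains $Y\cup Z(G)$ and satisfies*
$$\mu\big(Y'\setminus(Y\cup Z(G))\big)\le203C_2\rho^4\eta .$$

PROOF. By (2), $G$ has width $\rho$. In the first call of BUNDLE we have $b\le2\nu$. Lemma 7 gives a sequence from $\mathcal A_1$ of width $O(\rho)$ and length $O(\rho\nu)$, which is at most $1/\eta$ by (1).

In the second call $b\le\rho$. Applying Lemma 7 again, and padding with empty itemsets, we obtain for a suitable absolute constant $C_2$ a sequence $G''=(A_1,\dots,A_t)$ from $\mathcal A_2\cup\{\emptyset\}$ with $t=C_2\rho^2$ and
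$$\mu_Y(Z(G)\triangle Z(G''))\le C_2\rho\eta .$$

We claim that for each $i$ some $N_i\in\mathcal N_i$ satisfies $\mu(Z(N_i)\triangle Z(A_1\cup\dots\cup A_i))\le2i\eta$. This holds for $i=0$. Given $N_{i-1}$, the itemset $N_{i-1}\cup A_i$ is within $2(i-1)\eta$ of $A_1\cup\dots\cup A_i$. It is $\theta_0$-frequent, because
$$\mu_Y(Z(N_{i-1}\cup A_i))\le\mu_Y(Z(G))+3C_2\rho^2\eta\le R(Y).$$
So NET retains an itemset within a further $2\eta$, which proves the claim.

It follows that $\mu_Y(Z(N_t)\triangle Z(G))\le3C_2\rho^2\eta$. The set $Y_1=Y\cup Z(N_t)$ therefore has room at least $\Delta/4$. By (2), $\|g_G\|_{Y_1}\le4C_2\rho^3\eta=:\beta$. For large $C_0$ we have $50\rho\beta\le\Delta/4$, so every call of ABSORB is legal. Lemma 5 gives a set $Y'\supseteq Y_1\cup Z(G)$ with $\mu_{Y_1}(Y')\le200C_2\rho^4\eta$, as required.

The time is polynomial because $|\mathcal N_i|\le e^\lambda$ for all $i$. □

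**LEMMA 9.** *Stages 1 and 2 run in polynomial time and produce a $(\theta_0+\Delta,\Delta)$-cover $\mathcal C$ of $\mathcal S$ with $|\mathcal C|\le2e^{\lambda(1+1/\rho)}$.*

PROOF. In each round NET returns at most $e^\lambda$ itemsets, and the number of outputs of ABSORB is bounded independently of $|\mathcal B_i|$. So all lists stay within one polynomial bound. The room tests make all calls legal. Stage 2 returns at most $e^\lambda\cdot2m^{\lambda/(\nu\rho)}\le2e^{\lambda(1+1/\rho)}$ itemsets, in polynomial time.

Fix $A$ with $f(A)\ge\theta_0+\Delta$, and take its chain from Lemma 3. Put $\omega=(203C_2+102)\rho^4\eta$. For large $C_0$ we have $s\omega\le\Delta/4$. We show by induction that some $Y_i\in\mathcal Y_i$ satisfies
$$Z(G_i)\subseteq Y_i,\qquad\mu(Y_i\setminus Z(G_i))\le i\omega .$$
For $i=0$ take $Y_0=\emptyset$.

For $i\ge1$, the set $G_i$ is thin over $Y_{i-1}$, and
$$R(Y_{i-1})-\mu_{Y_{i-1}}(Z(G_i))=1-\theta_0-\mu(Y_{i-1}\cup Z(G_i))\ge f(A)-\theta_0-\Delta/4\ge3\Delta/4 .$$
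Lemma 8 provides a set $Y'$, and $B=\mathcal I_{Y'}\in\mathcal B_i$ satisfies $Z(G_i)\subseteq Z(B)\subseteq Y'$. Hence
$$\mu(Z(B)\setminus Z(G_i))\le(i-1)\omega+203C_2\rho^4\eta\le\Delta/4. \tag{9}$$
In particular $f(B)\ge\theta_0+3\Delta/4$. So some $N\in\text{NET}(\mathcal B_i)$ is within $2\eta$ of $B$, and $R(Z(N))\ge\Delta/4$. Apply Lemma 5 to the one-term sequence $(B)$. It gives $Y_i\supseteq Z(B)$ with $\mu(Y_i\setminus Z(B))\le2\eta+100\rho\eta$, which completes the induction.

For $i=s$, the same $B$ and $N$ satisfy $Z(A)\subseteq Z(B)$ and $B\in\mathcal E_N$. By Lemma 4, Stage 2 produces a set $Y'\supseteq Z(B)$ with
$$\mu(Y'\setminus Z(B))\le2\eta+12(2\nu\rho+1)\eta\le\Delta/2 .$$
Then $A\subseteq\mathcal I_{Y'}$, and by (9), $f(\mathcal I_{Y'})\ge f(A)-\Delta\ge\theta_0$. So $\mathcal I_{Y'}$ belongs to $\mathcal C$ and represents $A$. □

PROOF OF THEOREM 1. Let $\mathcal K$ be the cover in the hypothesis and let $\lambda^*=\lceil\ln K\rceil$. For each $\lambda\le\lambda^*$ consider three events.

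(a) $|f_{\mathcal S}-f_{\mathcal D}|\le\eta/5$ on all itemsets with at most $5\lambda/\eta+1$ items and, if $\lambda=\lambda^*$, also on $\mathcal K$.

(b) The random draws in all calls of ENCLOSE and BUNDLE succeed.

(c) The estimates of Stage 3 are within $\varepsilon/40$.

Each fails with probability at most $\delta_\lambda$. For (a) this follows from Hoeffding's inequality, a union bound over at most $(n+1)^{6\lambda/\eta}+e^\lambda$ itemsets, and the choice of $m$. For (b), there are $\mathrm{poly}(n,m,e^\lambda)$ calls, each failing with probability at most $e^{-m}$, and $m\ge C_1\lambda\ln(n/\delta_\lambda)$ with $C_1$ large. Since $\sum_\lambda3\delta_\lambda\le\delta$, we may assume that all these events hold.

*Any output is correct.* Suppose the algorithm stops at some $\lambda\le\lambda^*$, and put $\alpha=\varepsilon/10$. By Lemma 9 and (1), $\mathcal C$ is a $(\theta-\varepsilon+2\alpha,\alpha)$-cover of $\mathcal S$ with $|\mathcal C|\le e^{3\lambda}$. It is nonempty, since the empty itemset needs a representative. Validation and (c) give $|f_{\mathcal S}-f_{\mathcal D}|\le\alpha$ on $\mathcal C$, and (a) gives the same on itemsets with at most $3\lambda/\alpha+1$ items. Lemma 2, applied from $\mathcal S$ to $\mathcal D$, shows that $\mathcal C$ is a $(\theta-\varepsilon/2,\varepsilon/2)$-cover of $\mathcal D$.

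*The algorithm stops by $\lambda^*$.* We have $\Lambda_{\lambda^*}\le2\Lambda$, so for small enough $c$ the value of $\eta$ at $\lambda^*$ satisfies $\varepsilon^*\le\eta/5$. Apply Lemma 2 from $\mathcal D$ to $\mathcal S$ with $\alpha=\eta/5$. It shows that $\mathcal K$ is a $(\theta_0,\eta)$-cover of $\mathcal S$, so the promise holds and nothing aborts. It also shows that $|f_{\mathcal S}(B)-f_{\mathcal D}(B)|\le3\eta/5\le\varepsilon/40$ for every $B$ that is $\theta_0$-frequent in $\mathcal S$. With (c), validation succeeds.

*Resources.* For all $\lambda\le\lambda^*$ we have $m=\mathrm{poly}(\ln(nK/\delta)/\varepsilon)$ and $e^\lambda\le eK$. This gives the bounds on time and on transactions read. The size bound follows from Lemma 9, since $\rho\to\infty$ as $\lambda\to\infty$, uniformly in the other parameters. □

### 4.4 Approximations, Association Rules and Noisy Data

PARMA computes an *$\varepsilon$-approximation* of the $\theta$-frequent itemsets [18]. This is a collection that contains all of them and contains no itemset of frequency below $\theta-\varepsilon$. It gives each member an estimate within $\varepsilon$ of its frequency, and an interval of length at most $2\varepsilon$ that contains both. The output of CONDENSE encodes such a collection. Define
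$$\tilde f(A)=\max\{\hat f(B):A\subseteq B\in\mathcal C\},$$
with value 0 if there is no such $B$.

**COROLLARY 1.** *When the conclusions of Theorem 1 hold, the itemsets with $\tilde f(A)\ge\theta-3\varepsilon/4$, with estimates $\tilde f(A)$ and intervals $[\tilde f(A)-\varepsilon,\tilde f(A)+\varepsilon]\cap[0,1]$, form an $\varepsilon$-approximation.*

PROOF. Always $\tilde f(A)\le f_{\mathcal D}(A)+\varepsilon/40$, so no member has frequency below $\theta-\varepsilon$. If $f_{\mathcal D}(A)\ge\theta$, its representative gives $\tilde f(A)\ge f_{\mathcal D}(A)-\varepsilon/2-\varepsilon/40$, so $A$ is included and accurately estimated. An included $A$ with $f_{\mathcal D}(A)<\theta$ has $\tilde f(A)>f_{\mathcal D}(A)-\varepsilon$. □

If $\varepsilon\le\theta/2$ and $A\cup B$ is $\theta$-frequent, it follows that $\tilde f(A\cup B)/\tilde f(A)$ is within $2\varepsilon/(\theta-\varepsilon)\le4\varepsilon/\theta$ of the confidence of the rule $A\Rightarrow B$.

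Call an itemset *closed* if it is an intersection of transactions, counting $\mathcal I$ as the empty intersection.

**COROLLARY 2.** *Let the parameters be as in Theorem 1. Suppose that deleting some unknown set of at most $\varepsilon^*|\mathcal D|$ transactions leaves a dataset with at most $K$ closed itemsets. Then the conclusions of Theorem 1 hold for $\mathcal D$ with this $K$.*

PROOF. Represent $A$ by the intersection $B$ of the remaining transactions that contain $A$. Any transaction that contains $A$ but not $B$ was deleted. So these closed itemsets form a $(0,\varepsilon^*)$-cover of $\mathcal D$. □

## 5. LOWER BOUND

With $\theta=\varepsilon=1/2$ and $\delta=1/3$, Theorem 1 finds a $(1/2,1/4)$-cover in time $\mathrm{poly}(n,K)$ whenever there is a $(0,\varepsilon^*)$-cover of size $K$, where $1/\varepsilon^*$ has order $\ln\ln(nK)\cdot(\ln\ln\ln(nK))^4$. We show that the leading factor is needed, even if much more time is allowed.

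**THEOREM 2.** *Assume the randomized ETH. For every constant $a\in(1,2)$ there is a constant $C$ such that no randomized algorithm has the following property. For every dataset $\mathcal D$ on $n$ items, and every $K\ge2$ such that $\mathcal D$ has a $(0,C/\ln\ln(nK))$-cover with at most $K$ members, the algorithm with probability at least $2/3$ returns a $(1/2,1/4)$-cover of $\mathcal D$ within $|\mathcal D|^{O(1)}\exp(\ln^a(nK))$ steps. As in Theorem 1, $K$ is not part of the input.*

PROOF. Let $\chi>0$ be a small constant depending on $a$. Given a formula of large size $N$, put $S=\lfloor\chi\log_2N\rfloor$ and apply Lemma 1 with $\zeta=4^{-S}$.

*Items.* Split $U$ as evenly as possible into $L=\lceil\sqrt N\rceil$ groups $U_1,\dots,U_L$. An item of group $j$ is a labeling of $U_j$. With $K=2^L$ we have $\ln(nK)\le N^{1/2+O(\chi)}$.

*Transactions.* There is one transaction for each outcome of the following independent uniform choices.

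1. An edge of $E$. Let $v$ be its endpoint in $V$.
2. A layer $\ell\in\{1,\dots,S\}$.
3. Numbers $y_1,\dots,y_{2^S}\in\{1,\dots,|E|\}$. Reduced modulo $\deg v$, they select edges $e_i=(u_i,v)$. Each draw selects any given edge at $v$ with probability at most $2/\deg v$.
4. A function $h:\Sigma_V\to\{0,1\}$ from a $2^S$-wise independent family of size $|\Sigma_V|^{O(2^S)}$.

The transaction contains the item $\varphi$ of group $j$ if and only if
$$h(p_{e_i}(\varphi(u_i)))=1\quad\text{for every }i\le2^\ell\text{ with }u_i\in U_j .$$
There are $\exp(N^{O(\chi)})$ transactions, and the dataset can be built in time $\exp(N^{1/2+O(\chi)})$.

*Satisfiable formulas.* A satisfying labeling gives an itemset with one item from each group. A transaction contains it exactly when $h$ maps the label of $v$ to 1, so its frequency is $1/2$. Every $(1/2,1/4)$-cover therefore contains an itemset that meets all groups and has frequency at least $1/4$. Call such an itemset a *witness*.

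*Unsatisfiable formulas.* Let $A$ be any itemset, let $J$ be the set of groups it meets, and let $U_J$ be their union. Choosing one item of $A$ in each of these groups gives a labeling $\varphi$ of $U_J$. A transaction is *touched* if $u_i\in U_J$ for some $i\le2^\ell$. We claim that
$$\Pr(\text{the transaction is touched and contains }A)\le5/S. \tag{10}$$

Let $r_{v,y}$ be the probability that one draw $e=(u,v)$ has $u\in U_J$ and $p_e(\varphi(u))=y$, and let $r_v=\sum_yr_{v,y}$. Labeling each $v$ with a maximizing $y$ satisfies at least a fraction $\frac12\max_yr_{v,y}$ of the edges at $v$. Since $v$ is chosen in proportion to its degree, soundness gives
$$\mathbb E_v\max_yr_{v,y}\le2\zeta .$$

Fix $v$ and $\ell$, and put $z=2^\ell r_v$. The number $T$ of indices $i\le2^\ell$ with $u_i\in U_J$ is binomial with mean $z$. Two of these indices give the same projected label with probability at most $\frac12 4^\ell\max_yr_{v,y}$. If there is no such collision, the transaction contains $A$ with probability at most $2^{-T}$ over the choice of $h$. Moreover,
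$$\mathbb E[2^{-T}\mathbf 1_{T\ge1}]\le\min(z,e^{-z/2}).$$

As $\ell$ increases, $z$ doubles. The sum of these minima over all layers is therefore at most $2+\sum_{i\ge0}e^{-2^i/2}\le3.2$, whatever the value of $r_v$. The collision terms, averaged over $v$, sum to at most $\sum_{\ell\le S}4^\ell\zeta\le4/3$. Dividing by $S$ proves (10).

Let $B_J\supseteq A$ consist of all items of the groups in $J$. Every untouched transaction contains $B_J$, so (10) gives $f(B_J)\ge f(A)-5/S$. The $K=2^L$ itemsets $B_J$ thus form a $(0,5/S)$-cover. For small $\chi$ and large $N$ we have $\ln\ln(nK)\le\ln N$ and $S\ge\chi\ln N$. So $5/S\le C/\ln\ln(nK)$ with $C=5/\chi$.

If $A$ meets all groups, every transaction is touched, and (10) gives $f(A)\le5/S<1/4$. Hence there is no witness.

*The decision.* Suppose an algorithm as in the statement exists. Since $K=2^n$ always qualifies, it returns a correct cover of every dataset with probability at least $2/3$. Run it for the time allowed when $K=2^L$. Answer "unsatisfiable" if and only if it stops in that time and its output contains no witness. By the two cases above, the answer is correct with probability at least $2/3$. The total time is $\exp(N^{a(1/2+O(\chi))})=2^{o(N)}$ for small $\chi$, contradicting the hypothesis. □

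## 6. CONCLUSIONS

The error tolerance that lets PARMA control the scanning cost can also control the mining cost. CONDENSE computes an approximate summary of the frequent itemsets in time polynomial in the size of the best summary at a slightly lower threshold and a slightly finer accuracy, and its output is not much larger than that summary. At constant accuracy and under the randomized ETH, the required refinement is $\ln\ln(nK)$, up to the fourth power of its logarithm.

Our lower bound does not address that remaining factor, the dependence of the loss on $\varepsilon$, or the lowering of the threshold. It also remains open whether the same guarantee can be achieved in a constant number of MapReduce rounds with small local memory.
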